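\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{Subspace Compress-and-Forward for the Gaussian Two-Way Relay Channel:
Second-Order Capacity at Low Uplink SNR for Fixed Time Division and Downlinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
This paper considers the two-phase, half-duplex Gaussian two-way relay channel without a direct link.
A strategy is proposed in which part of each message selects a subspace and the rest is sent inside that subspace.
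The relay decodes the two subspaces and compresses only the projection of its observation on their sum.
The resulting region contains the layered compress-and-forward region of Smirani et al.
For a fixed time division and fixed downlinks, it is within $O(S^3\ln(1/S))$ of the cut-set bound as the larger uplink signal-to-noise ratio $S$ tends to zero.
This determines the capacity region to second order in that regime.
On the symmetric channel in the same regime, time sharing and superposition of decode-and-forward, lattice compute-and-forward and Gaussian compress-and-forward are shown to leave a gap of order $S^2$.
There we also prove a gap of order at least $S^3$ for a class of Gaussian-like random codes that includes ours, and of order at least $S^4$ for arbitrary codes.

\begin{IEEEkeywords}
Compress-and-forward, Gaussian channel, low SNR, side information, subspace coding, two-way relay channel.
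\end{IEEEkeywords}

\section{Introduction}
In the Two-Way Relay Channel (TWRC), terminals T$_1$ and T$_2$ can reach each other only through a relay.
They transmit together in a Multiple Access (MAC) phase, and the relay answers in a Broadcast (BC) phase.
The usual benchmark is the cut-set bound \cite{kmt}.

The classical relaying strategies have all been adapted to this channel.
Amplify-and-Forward (AF) and Compress-and-Forward (CF) \cite{rw} pass noise on to the terminals, and so does noisy network coding \cite{nnc}.
Decode-and-Forward (DF) \cite{knopp} removes the noise but is limited by the sum capacity of the MAC.
With lattice compute-and-forward the relay decodes one combination of the codewords \cite{wnps,zg}, which comes within half a bit of the cut-set bound \cite{ncl}.
DF has been superimposed with CF in \cite{sso,gtn,zv2} and with lattice coding in \cite{zv1}.
Smirani, Kamoun, Sarkiss, Zaidi and Duhamel \cite{src} gave a lattice CF scheme with a common layer and a refinement layer. Their Theorem 2 is our starting point.

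At low signal-to-noise ratio (SNR), DF meets the cut-set bound to first order \cite{zl}, and it is the best of the schemes compared in \cite{okj}.
The leading undetermined term is therefore the quadratic one, which governs spectral efficiency in the wideband regime \cite{verdu}.
With uplink SNR $S$ at both terminals, the equal rate per MAC channel use is
\[
\frac S2-\frac{S^2}{2}+O(S^3)\ \text{ for DF},\qquad
\frac S2-\frac{S^2}{4}+O(S^3)\ \text{ for the cut-set bound}.
\]
Gaussian CF beats DF only when its quantization noise has variance below $S/2$.
This costs about $\frac12\ln(1/S)$ nats per dimension, more than a fixed downlink can carry as $S\to0$.

Our scheme keeps the fine quantizer and applies it to few dimensions.
Concentrating the power in a fixed subspace would lose rate.
We let the message choose the subspace, which recovers this rate, and the relay can decode the choice with only a third-order loss.
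The results are as follows.
\begin{itemize}
\item Theorem \ref{th1} gives a closed-form achievable region for all channel parameters. It contains both regions of \cite{src}.
\item Theorem \ref{th2} shows that, for a fixed time division and fixed downlinks, the gap to the cut-set bound is $O(S^3\ln(1/S))$. The quadratic term of the cut-set bound is then the true one. On the symmetric channel, Proposition \ref{prop} shows that the earlier Gaussian and lattice schemes have at best the quadratic term of DF, even with time sharing and power control.
\item Theorem \ref{th3} shows, for equal uplink SNRs and equal rates, that the exponent $3$ is optimal among Gaussian-like random codes. For arbitrary codes we prove only that the exponent is at most $4$.
\end{itemize}
When the time division is optimized, we prove a second-order gain over the earlier schemes only for very strong downlinks (Corollary \ref{cor}).

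Decoding one part of a message and compressing the rest goes back to Cover and El Gamal \cite{ceg}.
General expressions of this kind for the TWRC appear in \cite{sso,gtn}, and our scheme is a high-dimensional, non-Gaussian instance of that principle.
The closest construction is due to Parvaresh and Etkin \cite{pe}, for one-way parallel relay networks at low SNR.
Their relays decode an on-off pattern and amplify only the active symbols.
Here the pattern is a random subspace, it serves to reduce the cost of quantization, and two interfering users are handled.
To our knowledge, the quadratic term of the cut-set bound had not been shown achievable for the TWRC with fixed downlinks.

Section \ref{s:model} describes the model.
Section \ref{s:inner} derives the achievable region, and Section \ref{s:low} evaluates it at low SNR.
Section \ref{s:outer} proves the outer bounds.
Numerical results and conclusions follow in Sections \ref{s:num} and \ref{s:concl}.

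\noindent\textbf{Notations:}
Rates are in nats, $C(x)=\frac12\ln(1+x)$, and $|\cdot|$ is the Euclidean norm.
For $i\in\{1,2\}$, the other index is $j=3-i$.
The orthogonal projection on a subspace $\cA$ is $\Pi_\cA$.

\section{System Model}\label{s:model}
The model is that of \cite{src}.
\begin{enumerate}[label={a.\arabic*}]
\item T$_i$ has a uniform message of rate $R_{ij}$ for T$_j$. The messages are independent, and there is no direct link.
\item Of the $n$ channel uses, $n_1=\alpha n$ form the MAC phase and $n_2=(1-\alpha)n$ form the BC phase, with $0<\alpha<1$.
\item The average powers are at most $P_i$ at T$_i$ and $P_R$ at the relay, per channel use of the corresponding phase.
\item The gains $h_i\neq0$ are known to all nodes. The noises are independent, white and Gaussian, with variance $\sigma_R^2$ at the relay and $\sigma_i^2$ at T$_i$.
\end{enumerate}
Put $S_i=|h_i|^2P_i/\sigma_R^2$ and $D_i=|h_i|^2P_R/\sigma_i^2$. After scaling,
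\[
\by_R=\bx_1+\bx_2+\bz,\qquad \by_i=\sqrt{D_i}\,\bx_R+\bz_i ,
\]
where the noises have unit variance, $\E|\bx_i|^2\le n_1S_i$ and $\E|\bx_R|^2\le n_2$.
T$_i$ decodes from $\by_i$ and its own message.
A rate pair is achievable if it can be approached with vanishing average error probability.
We label the terminals so that $D_1\ge D_2$, and write
\[
b=\frac{1-\alpha}{\alpha},\qquad \kappa=b\,C(D_2).
\]
Thus $\kappa$ is the capacity of the weaker downlink per MAC channel use. The cut-set bound is
\begin{equation}\label{cut}
R_{ij}\le\alpha\min\{C(S_i),\,bC(D_j)\}.
\end{equation}

\subsection*{Fundamentals on Random Subspaces and Quantization:}
Let $d(p\|\theta)=p\ln\frac p\theta+(1-p)\ln\frac{1-p}{1-\theta}$.

\begin{lemma}[{\cite[Lemma 2.2]{dg}}]\label{l:proj}
Let $\cA$ be a uniformly random $k$-dimensional subspace of $\mathbb R^m$, let $\by\ne0$ be fixed, and let $k/m<\theta<1$. Then
\[
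\Pr\{|\Pi_\cA\by|^2\ge\theta|\by|^2\}\le \exp\left(-\tfrac m2\,d(k/m\,\|\,\theta)\right).
\]
\end{lemma}

The next lemma is a form of Wyner--Ziv coding in which the source need not be i.i.d.

\begin{lemma}\label{l:wz}
Let $\by,\bs\in\mathbb R^m$ be random vectors with $|\by-\bs|^2/m\to v$ in probability, and let $R>C(v/q)$ with $q>0$.
There are an encoder and a decoder, sharing an independent random seed, with the following properties.
The encoder depends only on $q$ and $R$. It maps $\by$ to an index $k$ of rate $R$ and to $\hat\by=\by+\mathbf e$, where $\mathbf e\sim\cN(0,q\mathbf I)$ is independent of all variables generated before the seed.
The decoder recovers $\hat\by$ from $(k,\bs)$ with probability tending to one.
\end{lemma}
\begin{IEEEproof}
We use the conditional Poisson matching lemma of Li and Anantharam \cite[Lemma 2]{la}, as in their Theorem 3.
With a shared Poisson process, the encoder draws a point $U$ with a law $P$ determined by its input.
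The decoder selects a point according to a law $Q$ determined by its observation, which may depend on $U$.
Given the input, $U$ and the observation, the two points differ with probability at most $\min\{1,\frac{dP}{dQ}(U)\}$.

Take $U=(\hat\by,k)$, $P=\cN(\by,q\mathbf I)\times\text{uniform}$ and $Q=\cN(\bs,(v+q)\mathbf I)\times\delta_k$. Then
\[
\frac1m\ln\frac{dP}{dQ}(U)=C(v/q)-R+\frac{|\hat\by-\bs|^2}{2m(v+q)}-\frac{|\mathbf e|^2}{2mq}.
\]
The last two fractions both tend to $\frac12$ in probability, so the limit is negative.
\end{IEEEproof}

\section{Achievable Rate Region for TWRC}\label{s:inner}
\begin{theorem}\label{th1}
Assume a.1 to a.4 and $D_1\ge D_2$. Choose $\tau_1,\tau_2\in(0,1]$, $q_1\ge q_2>0$ and $\nu\in[0,1]$. Put
\[
\tau=\min\{1,\tau_1+\tau_2\},\qquad v_i=1+\frac{S_i}{\tau},\qquad
\rho_i=C\Big(\frac{S_i}{1+S_j}\Big)-\tau_i\,C\Big(\frac{S_i}{\tau_i(1+S_j)}\Big).
\]
Suppose that
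\begin{align}
\max_i\rho_i+\tau\max_i C\Big(\frac{v_i}{q_1}\Big)&\le b\,C\Big(\frac{\nu D_2}{1+(1-\nu)D_2}\Big),\label{c1}\\
\tau\,C\Big(\frac{v_2}{q_2}\Big)-\tau\,C\Big(\frac{v_2}{q_1}\Big)&\le b\,C\big((1-\nu)D_1\big).\label{c2}
\end{align}
Then the rate pairs satisfying
\begin{equation}\label{rate}
R_{ij}\le\alpha\left[\rho_i+\tau_i\,C\Big(\frac{S_i}{\tau_i(1+q_i)}\Big)\right],\qquad i=1,2,
\end{equation}
are achievable with time division $\alpha$. If $\alpha$ is free, the convex hull over all parameters is achievable.
\end{theorem}

The two terms of \eqref{rate} correspond to the two parts of a message.
The first part names a subspace of relative dimension $\tau_i$, which the relay finds by energy detection.
The second part names a codeword in that subspace, and is decoded only by the other terminal.
The next three subsections give the proof.

\subsection{Subspace Based Coding}
\subsubsection{Encoding}
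Split the message of T$_i$ into $(u_i,\ell_i)$, with rates $\rho_i'$ and $r_i'$ per MAC channel use.
For each $u$, draw a uniformly random subspace $\cA_i(u)\subseteq\mathbb R^{n_1}$ of dimension $m_i=\lfloor\tau_in_1\rfloor$.
For each $(u,\ell)$, draw $\bx_i(u,\ell)$ uniformly on the sphere of radius $\sqrt{n_1S_i}$ in $\cA_i(u)$.
All these draws are made independently. T$_i$ sends $\bx_i=\bx_i(u_i,\ell_i)$.
If $\tau_i=1$, then $\rho_i=0$ and the part $u_i$ is absent.

The relay estimates $u_i$ by maximizing $|\Pi_{\cA_i(u)}\by_R|$ over $u$.
Write $\cA_i=\cA_i(u_i)$ and $\cA=\cA_1+\cA_2$.
Almost surely $\cA$ has dimension $m=\min\{n_1,m_1+m_2\}$, so $m/n_1\to\tau$.
In an orthonormal basis of $\cA$ determined by $(u_1,u_2)$, the relay forms
\[
\by=\Pi_\cA\by_R=\bx_1+\bx_2+\Pi_\cA\bz .
\]
It applies Lemma \ref{l:wz} with variance $q_1$ and obtains $(k,\hat\by)$.
If $q_2<q_1$, it applies the lemma again, with a fresh seed and variance $q'=(1/q_2-1/q_1)^{-1}$, and obtains $(k',\hat\by')$.

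The common BC message consists of $k$ and of $u_1+u_2$ modulo the size of the larger index set.
The index $k'$ is intended for T$_1$ only.
These two messages are superimposed with power fractions $\nu$ and $1-\nu$.

\subsubsection{Decoding}
Each terminal obtains $(u_1,u_2)$ from the modular sum, and hence knows $\cA$.
It recovers $\hat\by$ with its own codeword as side information.
If $q_2<q_1$, then T$_1$ also recovers $\hat\by'$, with the side information
\[
\bs'=\bx_1+\frac{v_2}{v_2+q_1}(\hat\by-\bx_1).
\]
It then forms $\frac{q_2}{q_1}\hat\by+\frac{q_2}{q'}\hat\by'$, which equals $\by$ plus independent $\cN(0,q_2\mathbf I)$ noise.

Thus T$_j$ holds $\by$ in Gaussian noise of variance $q_i$.
It subtracts $\bx_j$, projects on $\cA_i$, and selects the codeword $\bx_i(u_i,\ell)$ that has the largest inner product with the result.

\subsection{Rate Analysis}
We analyze each step as if the earlier steps had supplied the correct values.
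The total error probability is at most the sum of the resulting probabilities.
Limits of random quantities are in probability.

\emph{Subspace detection.}
Let $\tau_i<1$. The vector $\bx_j+\bz$ is isotropic and independent of $(\cA_i,\bx_i)$, and its energy per dimension tends to $1+S_j$. Hence
\[
\frac{|\Pi_{\cA_i}\by_R|^2}{|\by_R|^2}\to\theta_i=\frac{S_i+\tau_i(1+S_j)}{1+S_1+S_2}\in(\tau_i,1).
\]
Every other subspace $\cA_i(u)$ is independent of $\by_R$.
By Lemma \ref{l:proj} and the union bound, detection succeeds if $\rho_i'<\frac12d(\tau_i\|\theta_i)$.
Since
\[
\frac{\tau_i}{\theta_i}=\frac{1+S_1+S_2}{1+S_j+S_i/\tau_i},\qquad
\frac{1-\tau_i}{1-\theta_i}=\frac{1+S_1+S_2}{1+S_j},
\]
we have $\frac12d(\tau_i\|\theta_i)=\rho_i$.

\emph{Common description.}
The noise $\bz$ is independent of the subspaces and codewords, so $|\by-\bx_j|^2/m\to v_i$.
By Lemma \ref{l:wz}, both terminals recover $\hat\by$ if $k$ has rate above $\tau\max_iC(v_i/q_1)$ per MAC channel use.

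\emph{Refinement.}
We have $|\by-\bs'|^2/m\to v'=(1/v_2+1/q_1)^{-1}$.
So it suffices that $k'$ has rate above
\[
\tau\,C(v'/q')=\tau\,C(v_2/q_2)-\tau\,C(v_2/q_1).
\]

\emph{Codeword decoding.}
T$_j$ sees $\bx_i$ in $\cA_i$ through independent white Gaussian noise of variance $1+q_i$.
The cosine of the angle between $\bx_i$ and this observation tends to $\sqrt{\phi_i}$, where $\phi_i=S_i/(S_i+\tau_i(1+q_i))$.
Given $\cA_i$, the other codewords are uniform on the sphere and independent of the observation.
Apply Lemma \ref{l:proj} in dimension $m_i$ to the lines that they span.
As $d(1/m_i\|\phi_i)\to-\ln(1-\phi_i)$, decoding succeeds if
\[
r_i'<-\frac{\tau_i}{2}\ln(1-\phi_i)=\tau_i\,C\Big(\frac{S_i}{\tau_i(1+q_i)}\Big).
\]

\subsection{Achievable Rate Region}
Since $D_1\ge D_2$, superposition coding \cite{ct} delivers the common message to both terminals at any rate below the right side of \eqref{c1}.
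It delivers $k'$ to T$_1$ at any rate below the right side of \eqref{c2}.
Multiplying $q_1$ and $q_2$ by $1+\delta$ makes \eqref{c1} strict, and also \eqref{c2} when $q_2<q_1$.
The error probability, averaged over codebooks and seeds, then vanishes, so it vanishes for some fixed choice of them.
Letting $\delta\to0$ gives \eqref{rate}.
Time sharing gives the convex hull, and Theorem \ref{th1} is proved.

\begin{remark}
Take $\tau_1=\tau_2=1$, so that $\rho_i=0$ and $v_i=1+S_i$.
With $\nu=1$ and $q_1=q_2$ we obtain \cite[Theorem 1]{src}.
In the setting $S_1\ge S_2$, $D_1\ge D_2$ of \cite[Theorem 2]{src}, that theorem is \eqref{rate} with equality in \eqref{c1} and $q_2=q_1(1+(1-\nu)D_1)^{-b}$.
This choice is admissible, because the left side of \eqref{c2} is at most $\frac12\ln(q_1/q_2)$.
The gain studied below comes from taking $\tau_i$ small.
\end{remark}

\section{Capacity Region at Low Uplink SNR}\label{s:low}
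\begin{theorem}\label{th2}
Assume a.1 to a.4. Let $S=\max\{S_1,S_2\}\le1$ and $\kappa\ge C(S)$.
With time division $\alpha$, every achievable pair satisfies $R_{ij}\le\alpha C(S_i)$, and the pair
\begin{equation}\label{gap}
R_{ij}=\alpha\left[C(S_i)-S_iS^2\Big(\frac32+\frac{\ln(4/S)}{\kappa}\Big)\right]^+,\qquad i=1,2,
\end{equation}
is achievable.
As $S\to0$, the capacity region with time division $\alpha$ is therefore within $O(S^3\ln(1/S))$ of the cut-set rectangle if $\kappa$ is fixed.
It is within $o(S^2)$ of that rectangle whenever $\kappa/(S\ln(1/S))\to\infty$.
\end{theorem}

We first prove the theorem and then compare it with the earlier schemes.

\subsection{Choice of the Parameters}
Take $\nu=1$ and $q_1=q_2=q$, so that \eqref{c2} holds. For fixed $i$, let
\[
\psi_p(t)=-2\frac{d}{dt}\left[p\,C\Big(\frac{S_i}{p(1+t)}\Big)\right]=\frac{S_i}{(1+t)(1+t+S_i/p)} .
\]
For $t\ge0$ and $0<p\le1$, we have $\psi_p\le S_i$ and $\psi_1-\psi_p\le S_i^2/p$.
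The bracket in \eqref{rate} thus falls short of $C(S_i)$ by
\begin{equation}\label{loss}
\frac12\int_0^{S_j}(\psi_1-\psi_{\tau_i})\,dt+\frac12\int_0^q\psi_{\tau_i}\,dt
\le\frac{S_i^2S_j}{2\tau_i}+\frac{S_iq}{2}.
\end{equation}

Put $L=\ln(4/S)$ and suppose first that $\kappa\ge SL$.
Choose $\tau=\min\{1,\kappa/L\}\ge S$, $\tau_i=\tau/2$ and $q=S^2$.
Then $v_i\le2$ and $\rho_i\le S/2\le\tau/2$. The left side of \eqref{c1} is at most
\[
\frac\tau2+\tau C(2/S^2)\le\tau\Big(\frac12+\ln\frac2S\Big)\le\tau L\le\kappa .
\]
The loss \eqref{loss} is at most $S_iS^2(1/\tau+1/2)$, and $1/\tau\le1+L/\kappa$. This gives \eqref{gap}.

If $\kappa<SL$, fix $q$ and let $\tau_1=\tau_2\to0$.
The left side of \eqref{c1} tends to $\max_iC(S_i/(1+S_j))<\kappa$.
The bracket in \eqref{rate} tends to $C(S_i/(1+S_j))\ge C(S_i)-S_iS/2$.
Since $S^2L/\kappa>S$, this is better than \eqref{gap}.
The outer bound is \eqref{cut}, and Theorem \ref{th2} is proved.

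\subsection{Comparison with Earlier Schemes}
Let $S_1=S_2=S$ and $D_1=D_2=D$.
We allow the earlier schemes to be combined as follows.
The MAC phase is divided into slots of relative lengths $w_k$, with powers $p_{ik}$ such that $\sum_kw_kp_{ik}\le S$.
In slot $k$, T$_i$ adds a Gaussian layer, which the relay decodes, to a second layer of power $x_{ik}\le p_{ik}$. Then
\begin{equation}\label{old}
\frac{R_{12}+R_{21}}{\alpha}\le\sum_kw_k\big[C(p_{1k}+p_{2k})-C(x_{1k}+x_{2k})+\Gamma_k\big],
\end{equation}
where $\Gamma_k$ is the sum rate of the second layers. Dropping the index $k$, it has one of two forms.
\begin{itemize}
\item Gaussian layers forwarded with additive Gaussian noise of variance $q$ give $\Gamma=\sum_iC(x_i/(1+q))$.
The description of the relay noise must cross the downlink, so $\sum_kw_kC(1/q_k)\le\kappa$ over these slots.
\item Lattice layers give, for some $\beta_1,\beta_2>0$ \cite[Theorem 1]{zg},
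\[
\Gamma=\sum_i\left[\frac12\ln\frac{\beta_i^2(1+x_1+x_2)}{\beta_1^2+\beta_2^2+(\beta_1\sqrt{x_2}-\beta_2\sqrt{x_1})^2}\right]^+ .
\]
\end{itemize}
This covers DF, AF, the lattice rates of \cite{wnps,ncl,zg}, and the jointly Gaussian forms of CF, noisy network coding and DF superimposed with CF.
It also covers \cite{src}, with $q$ taken from the finer description.
It does not cover general single-letter expressions with non-Gaussian auxiliary variables.

\begin{proposition}\label{prop}
Let $0<t\le3/2$ and $\theta=S/t+\kappa/C(2/t)$. Every pair that satisfies \eqref{old} obeys
\[
\frac{R_{12}+R_{21}}{\alpha}\le(1+\theta)\,C\Big(\frac{2S}{1+\theta}\Big).
\]
In particular, if $\kappa$ stays bounded as $S\to0$, an equal rate $R$ obeys $C(S)-R/\alpha\ge(\frac14-o(1))S^2$.
\end{proposition}
\begin{IEEEproof}
In a given slot, write $p=(p_1+p_2)/2$ and $x=(x_1+x_2)/2$.
In both forms, the $i$th term of $\Gamma$ is at most $C(x_i)$.
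Also, $C(x_1)+C(x_2)-C(x_1+x_2)$ increases in each argument.
Hence the bracket in \eqref{old} is at most $C(p_1)+C(p_2)\le2C(p)$.
Call the slot useful if $\Gamma>C(2x)$. In any other slot the bracket is at most $C(2p)$.

A useful Gaussian slot has $2C(x/(1+q))>C(2x)$. This means $x>2q(1+q)$, so $q<p/2$.
A useful lattice slot has two positive terms. Since $\beta_1^2+\beta_2^2\ge2\beta_1\beta_2$, we get $\Gamma\le\ln\frac{1+2x}{2}$, which forces $p\ge x>3/2$.

The slots with $p>t$ have total length at most $S/t$.
The remaining useful slots have $q<t/2$, so their total length is at most $\kappa/C(2/t)$.
Thus the useful slots have total length $\theta'\le\theta$.
Apply Jensen's inequality with weight $2w_k$ on useful slots and $w_k$ on the others.
It bounds \eqref{old} by $(1+\theta')C(2S/(1+\theta'))$, which increases in $\theta'$.
For the last claim, take $t=\sqrt S$, so that $\theta\to0$, and expand to second order.
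\end{IEEEproof}

\subsection{Optimized Time Division}
If $\alpha$ is free, the cut-set bound on the equal rate is $\bar R=C(S)/(1+C(S)/C(D))$.

\begin{corollary}\label{cor}
On the symmetric channel, let $S\to0$ with $C(D)/\ln(1/S)\to\infty$.
Then the equal rate $\bar R-o(S^2)$ is achievable.
If also $C(D)\le1/S$, then every equal rate that satisfies \eqref{old}, for any $\alpha$, is at most $\bar R-(\frac14-o(1))S^2$.
\end{corollary}
\begin{IEEEproof}
We have $\bar R=C(S)-o(S^2)$ and $\alpha=1/(1+\kappa/C(D))$.
Choose $\kappa=S\sqrt{2LC(D)}$ in \eqref{gap}. The rate is at least
\[
C(S)-\frac32S^3-\frac{S^3L}{\kappa}-\frac{S\kappa}{2C(D)}
=C(S)-\frac32S^3-S^2\sqrt{\frac{2L}{C(D)}} .
\]
For the second claim, use Proposition \ref{prop} when $\kappa\le1$.
When $\kappa>1$, the rate is at most $\alpha C(S)\le C(S)/(1+S)=C(S)-(\frac12-o(1))S^2$.
\end{IEEEproof}

\section{Outer Bounds for TWRC}\label{s:outer}
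Consider random codes with independent seeds $\Omega=(\Omega_1,\Omega_2,\Omega_R)$, known to all nodes, where the encoder of T$_i$ uses only $\Omega_i$.
Call such a code \emph{Gaussian-like} if each $\bx_i$, averaged over the message and the seed, can be coupled with a $\cN(0,S_i\mathbf I)$ vector at mean squared distance $o(n_1)$.
This holds for i.i.d.\ Gaussian codebooks.
It also holds for the code of Section \ref{s:inner}, whose codewords are uniform on a sphere.
No restriction is placed on the relay or on the decoders.

\begin{theorem}\label{th3}
Assume a.1 to a.4, with $S_1=S_2=S\le1/100$ and $\kappa\ge S$. Put $c_\kappa=10^{-6}e^{-64\kappa}$.
If $(R,R)$ is achievable with time division $\alpha$, then
\[
C(S)-R/\alpha\ge c_\kappa S^4/\kappa .
\]
If it is achievable with Gaussian-like codes, then $C(S)-R/\alpha\ge c_\kappa S^3/\kappa$.
\end{theorem}

The proof has two parts.
Rates close to the cut-set bound force the relay's best estimate of $\bx_1+\bx_2$ to be nearly linear.
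A finite downlink forces that estimate to be nonlinear.
The use of Talagrand's inequality in a converse follows Polyanskiy and Wu \cite{pw}.
Tracking how much the relay reveals about its own noise follows Wu, Barnes and \"Ozg\"ur \cite{wbo}.

\subsection{Setting}
In this section capital letters denote random vectors, and all entropies and mutual informations are divided by $n_1$.
Let $\langle A,B\rangle=\E[A\cdot B]/n_1$, $\|A\|^2=\langle A,A\rangle$ and $g(v)=\frac12\ln(2\pi ev)$. Write
\[
\sigma=1+S,\qquad T=X_1+X_2,\qquad Y=T+Z,\qquad U_i=X_i+Z,
\]
and let $W$ be the sequence received by T$_2$. A deterministic code has constant $\Omega$.
We may assume $\E X_i=0$, since the relay can add the means back and Gaussian-like codes remain Gaussian-like.

Fix $\epsilon>C(S)-R/\alpha$. For large $n$, Fano's inequality and data processing give
\begin{equation}\label{fano}
h(U_i|\Omega)\ge g(\sigma)-\epsilon,\qquad H(X_1|X_2,W,\Omega)\le\epsilon .
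\end{equation}
The first bound and the maximum entropy inequality imply
\begin{equation}\label{power}
0\le\sigma-\|U_i\|^2=S-\|X_i\|^2\le2\sigma\epsilon .
\end{equation}
The divergence of $U_i$ from $\cN(0,\sigma\mathbf I)$ is also at most $n_1\epsilon$.
Talagrand's inequality \cite{tal} bounds the squared quadratic Wasserstein distance to this law by $2\sigma$ times the divergence.
So there is a coupling $U_i=G_i+\Delta_i$ with
\[
G_i\sim\cN(0,\sigma\mathbf I),\qquad \|\Delta_i\|^2\le\omega,
\]
where $\omega=4\epsilon$. For Gaussian-like codes we may instead take $\omega\to0$.
We choose $(U_i,G_i)$ independent of $(X_j,\Omega_j)$.
Finally, let
\[
\xi=\E[T|Y,\Omega]-\gamma Y,\qquad\gamma=\frac{2S}{1+2S}.
\]

\subsection{Upper Bound on the Nonlinear Part}
\begin{lemma}\label{l:up}
We have $\|\xi\|^2\le144\,\epsilon/S+288\,\omega/S^2$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=\sigma^{-1/2}$, $t=\sqrt\sigma-1$ and $u=t/\sigma$.
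Let $A$ be $X_1$ plus independent white Gaussian noise of variance $1/u$. Then
\[
M=\lambda Y+(1-\lambda)A=X_1+\lambda U_2+N,
\]
where $N$ is independent Gaussian noise of variance $(1-\lambda)^2/u=t$.
Write $M=F+K$, with $F=X_1+\lambda G_2$ and $K=N+\lambda\Delta_2$.
Since $\lambda G_2$ is standard Gaussian, \eqref{fano} gives
\[
h(F,K|\Omega_1)\ge h(F|\Omega_1)+h(N)\ge g(\sigma)+g(t)-\epsilon .
\]

Put $c=t/(\sigma+t)\ge S/6$. Then
\[
K-cM=[(1-c)N-cF]+(1-c)\lambda\Delta_2 .
\]
The bracket has squared norm at most $(1-c)^2t+c^2\sigma=c\sigma$.
The cross term equals $-2c(1-c)\lambda^2\langle G_2,\Delta_2\rangle$, and by \eqref{power}
\[
-2\langle G_2,\Delta_2\rangle=\sigma+\|\Delta_2\|^2-\|U_2\|^2\le2\sigma\epsilon+\omega .
\]
Hence $\|K-cM\|^2\le c\sigma+2c\epsilon+2\omega$, and so $h(K|M,\Omega_1)\le g(c\sigma)+\epsilon+6\omega/S$.
Subtracting this from $h(F,K|\Omega_1)=h(M,K|\Omega_1)$ gives
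\[
h(M|\Omega_1)\ge g(\sigma+t)-2\epsilon-6\omega/S .
\]
Moreover $h(M|X_1,\Omega_1)=h(\lambda U_2+N)\le g(1+t)$, and $(X_1,\Omega_1)$ is independent of the other seeds. Therefore
\[
I(X_1;A,Y|\Omega)\ge I(X_1;M|\Omega_1)\ge C(S/\sqrt\sigma)-2\epsilon-6\omega/S .
\]
On the other hand, $I(X_1;Y|\Omega)=h(Y|\Omega)-h(U_2|\Omega)\le C(S/\sigma)+\epsilon$.

Let $\mu=\|X_1-\E[X_1|Y,\Omega]\|^2$ and $v=S\sigma/(S+\sigma)$.
Since $C(S/\sqrt\sigma)-C(S/\sigma)=C(uv)$, we obtain
\[
C(u\mu)\ge I(X_1;A|Y,\Omega)\ge C(uv)-3\epsilon-6\omega/S .
\]
By concavity of $C$ and the bound $1/u+v\le6/S$, this gives $v-\mu\le36\epsilon/S+72\omega/S^2$.
Orthogonality gives
\[
\|\E[X_1|Y,\Omega]-\tfrac\gamma2Y\|^2=\|X_1-\tfrac\gamma2Y\|^2-\mu\le v-\mu .
\]
The same bound holds for $X_2$, and the triangle inequality finishes the proof.
\end{IEEEproof}

\subsection{Lower Bound on the Nonlinear Part}
\begin{lemma}\label{l:low}
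If $\epsilon\le S/100$ and $\|\xi\|^2\le S/100$, then
$\frac18Se^{-64\kappa}\le4\epsilon+8\kappa\|\xi\|^2/S$.
\end{lemma}
\begin{IEEEproof}
For $x\ge0$, let $V_x=xY+B_x$, where $B$ is an independent standard Brownian motion in $\mathbb R^{n_1}$.
Put $\mathcal F_x=(W,V_x,\Omega)$ and
\[
a(x)=\frac1{1+x},\qquad f(x)=\|Y-\E[Y|\mathcal F_x]\|^2,\qquad f_T(x)=\|Y-\E[Y|T,\mathcal F_x]\|^2 .
\]
The minimum mean squared error in estimating $Y$ from $(T,V_x,\Omega)$ is $a(x)$. Hence $\eta=a-f_T\ge0$.

We use the I-MMSE identity \cite{gsv}: the derivative of $I(Y;V_x)$ is half the minimum mean squared error of $Y$ given $V_x$.
It also holds conditionally on variables that, together with $Y$, are independent of $B$.
It gives $\frac12\int_0^x\eta=I(V_x;W|T,\Omega)$. The downlink capacity bounds this by $\kappa$, so
\begin{equation}\label{eta}
\int_0^\infty\eta\le2\kappa .
\end{equation}

For $x'>x$, the same identity gives $\frac12\int_x^{x'}(f-f_T)=I(T;V_{x'}|\mathcal F_x)$.
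By data processing and \eqref{fano}, this is at most
\[
I(X_1,X_2;Y|\mathcal F_x)\le I(X_2;Y|\mathcal F_x)+\epsilon\le I(X_2;Y|V_x,\Omega)+\epsilon .
\]
The last step holds because $W$ is generated from $(Y,\Omega)$. Next,
\begin{align*}
h(Y|V_x,\Omega)&\le g\Big(\frac1{x+1/(1+2S)}\Big),\\
h(Y|V_x,X_2,\Omega)&\ge h(U_1|\Omega)-C(x\sigma)\ge g\Big(\frac1{x+1/\sigma}\Big)-\epsilon .
\end{align*}
Their difference is at most $Sa(x)/2+\epsilon$. Consequently
\begin{equation}\label{upint}
\int_x^\infty(f-f_T)\le Sa(x)+4\epsilon .
\end{equation}

We now bound the integrand from below. Let $E=Y-\E[Y|\mathcal F_x]$. Then
\[
f-f_T=\|\E[E|T,\mathcal F_x]\|^2\ge2a\langle E,T\rangle-a^2\|T\|^2 .
\]
Since $\E[T|Y,\mathcal F_x]=\gamma Y+\xi$, we have $\langle E,T\rangle=\gamma f+\langle E,\xi\rangle$, and $f\ge f_T=a-\eta$.
Let $E_0=Y-aV_x=a(Y-B_x)$. By orthogonality and \eqref{power},
\[
\|E_0-E\|^2=\|E_0\|^2-f\le\eta+2Sa^2,\qquad
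\langle E_0,\xi\rangle=a(1-\gamma)(\|T\|^2-2S)\ge-4a\epsilon .
\]
The Cauchy--Schwarz inequality now yields
\[
f-f_T\ge\big(2\gamma-2S-8\epsilon-2\sqrt{2S}\,\|\xi\|\big)a^2-4Sa\eta-2a\|\xi\|\sqrt\eta .
\]
Under our assumptions the coefficient of $a^2$ is at least $3S/2$.
Also $2a\|\xi\|\sqrt\eta\le Sa^2/4+4\|\xi\|^2\eta/S$.
Integrating over $[x,\infty)$ and using \eqref{eta} and \eqref{upint}, we get
\begin{equation}\label{last}
\frac S4a(x)-4SJ(x)\le4\epsilon+\frac{8\kappa\|\xi\|^2}{S},\qquad J(x)=\int_x^\infty a\eta .
\end{equation}

Finally, $\int_0^\infty J=\int_0^\infty xa(x)\eta(x)\,dx\le2\kappa$, while $a/32$ integrates to $2\kappa$ over $[0,e^{64\kappa}-1]$.
So some $x$ in this interval has $J(x)\le a(x)/32$.
At that point $a(x)\ge e^{-64\kappa}$, and \eqref{last} gives the claim.
\end{IEEEproof}

\subsection{Gap to the Cut-Set Bound}
Suppose that a bound of Theorem \ref{th3} fails.
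We may then take $\epsilon=c_\kappa S^4/\kappa$ and $\omega=4\epsilon$ for arbitrary codes, or $\epsilon=c_\kappa S^3/\kappa$ and $\omega\to0$ for Gaussian-like codes.
In both cases, Lemma \ref{l:up} gives $\|\xi\|^2\le1296\,c_\kappa S^2/\kappa$ for large $n$.
Since $\kappa\ge S$, we have $\epsilon\le c_\kappa S$ and $\|\xi\|^2\le S/100$, so Lemma \ref{l:low} applies.
It gives $\frac18e^{-64\kappa}\le(4+8\cdot1296)c_\kappa$, which contradicts the definition of $c_\kappa$.
Theorem \ref{th3} is proved.

\begin{remark}
Fix $\alpha$ and let $D_2=S^p$ with $0\le p<1$.
By Theorems \ref{th2} and \ref{th3}, the smallest equal-rate gap attainable with Gaussian-like codes is $S^{3-p+o(1)}$.
\end{remark}

\section{Numerical Results}\label{s:num}
Table \ref{tab} shows the normalized gap $(C(S)-R/\alpha)/S^2$ for the symmetric channel with $\alpha=\frac12$ and $D=0$ dB.
Proposition \ref{prop} is evaluated with $t=0.15$, $0.03$ and $0.005$, respectively.
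Theorem \ref{th1} is evaluated with $\nu=1$, $q_1=q_2$, equality in \eqref{c1}, and $2\tau_1=2\tau_2=0.085$, $0.06$ and $0.045$.

\begin{table}[h]
\centering
\caption{Normalized gap to the cut-set bound}\label{tab}
\begin{tabular}{lccc}
\hline
Uplink SNR $S$ & $-20$ dB & $-30$ dB & $-40$ dB\\
\hline
Lattice CF \cite{src} & $25$ & $250$ & $2500$\\
DF & $0.25$ & $0.25$ & $0.25$\\
Any combination \eqref{old} & $\ge0.12$ & $\ge0.16$ & $\ge0.19$\\
Theorem \ref{th1} & $\le0.11$ & $\le0.021$ & $\le0.0032$\\
\hline
\end{tabular}
\end{table}

At all three points the new scheme lies outside the region \eqref{old}.
The absolute gain over DF is small, because DF is already optimal to first order.
The remaining gap, however, shrinks by a factor that grows without bound as $S\to0$.

\section{Conclusion}\label{s:concl}
We have given an achievable region for the Gaussian TWRC in which the relay decodes two message-dependent subspaces and compresses only what lies in their sum.
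It contains the layered region of \cite{src}.
For a fixed time division and fixed downlinks, it reduces the low-SNR gap to the cut-set bound from order $S^2$ to $O(S^3\ln(1/S))$, which settles the capacity region to second order.

Three questions remain.
We do not know whether the logarithmic factor is necessary, or whether the $S^3$ lower bound extends to arbitrary codes.
The second-order capacity with an optimized time division and fixed downlinks is also not determined here.

\end{document}
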